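# How Many Instruments Reveal a Hidden Relationship? A Sharp Order Condition for Closed-Form Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal $X$ is to be estimated from $N$-dimensional measurements $Y$, given only the joint distribution of each of them with a $Q$-dimensional instrument $Z$. The oblique (nonparametric instrumental variable) estimator is unique when no nonzero function of $Y$ has zero conditional mean given $Z$. Newey and Powell conjectured that this property, called completeness, requires $N\le Q$. We find the correct condition for closed-form models. In these, $(Y,Z)$ is computed from a latent vector of any dimension with a piecewise D-finite (*e.g.,* Gaussian) density, by finitely many semialgebraic operations and $\tau$ evaluations of exp, log, sin or arctan. If $Y$ has a density, then completeness requires $N\le Q+\tau$, and equality is attained for all $Q\ge1$ and $\tau\ge0$. The conjecture therefore holds for $\tau=0$, a case that includes ReLU networks of any size. We also determine the price of having $N>Q+\tau$. Suppose that $X$ has finite variance and is known to be independent of $Z$ given $Y$, with a conditional density that is continuous in the measurements. Then the two known distributions are reproduced exactly by a signal that is a deterministic function of $Y$, and the worst-case regret of every estimator equals its entire worst-case mean-squared error. This yields the minimax regret estimator in this setting.**

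***Index Terms*—Bayesian estimation, partial knowledge, instrumental variables, completeness, order condition, minimax regret.**

## I. Introduction

Many signal processing tasks call for estimating a signal $X$ from measurements $Y$ without any paired examples of the two. Michaeli and Eldar [1] proposed to bridge this gap with an instrument $Z$, whose joint distributions with $X$ and with $Y$ can be learned separately. Their examples include the soundtrack of a video and landmarks marked on a face. The same setting appears in multi-domain regression [2] and in mediated uncoupled learning [3].

A basic design question is how rich the instrument has to be. Suppose that $Z$ carries no information on $X$ beyond that in $Y$. The minimum mean-squared error (MMSE) estimator then solves the *obliqueness* equation $\mathbb E[g(Y)|Z]=\mathbb E[X|Z]$, which involves only known quantities. If the solution is unique, then partial knowledge is as good as full knowledge. This uniqueness property, called *completeness*, is also the identifying assumption of nonparametric instrumental variable regression [4].

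In linear models, uniqueness requires the *order condition* $N\le Q$, where $N$ and $Q$ are the dimensions of $Y$ and $Z$. Newey and Powell [4] obtained the same requirement for nonlinear $g$ when $Y|Z$ is Gaussian with a linear mean. As recalled in [1, Sec. V], they conjectured that it holds more generally. It is on dimensional grounds of this kind that obliqueness is set aside in the imaging experiment of [1, Sec. VIII].

Some structure is needed for the conjecture to hold, because a vector can be encoded measurably in one real number. The literature offers sufficient conditions for completeness [4], [5] and genericity results [6], [7], and it has been noted that little is known about instruments of lower dimension [8]. Completeness also cannot be tested in general [9]. One would therefore like to decide from the form of a model whether the order condition applies to it. This is difficult because the densities of nonlinear latent variable models are high-dimensional integrals with no usable formula.

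In this paper we settle the question for *closed-form models*. These generate $(Y,Z)$ from standard noise sources by finitely many algebraic operations and comparisons, together with $\tau$ evaluations of elementary transcendental functions. We prove that if $Y$ has a density, then completeness requires

$$N\le Q+\tau. \tag{1}$$

The number of latent variables and the number of algebraic operations play no role. In particular, the Newey–Powell conjecture holds for polynomial structural equations, thresholded models and ReLU networks driven by Gaussian noise. The bound is attained for every $Q\ge1$ and $\tau\ge0$. Thus, a transcendental evaluation can stand in for one coordinate of the instrument, and never for more.

We then show that a violation of (1) is not a small defect. Under a continuity assumption on the conditional density of the signal, the known distributions cannot distinguish the true signal from one that is perfectly predictable from $Y$. As a result, the minimax regret, which can be zero when $N=Q+\tau$, equals the whole minimax mean-squared error (MSE) once $N>Q+\tau$.

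The closest earlier results concern two special structures. Wijsman [10] used differential operators to prove incompleteness of exponential families whose natural parameters obey a polynomial constraint; see also Linnik [11]. In tomography, finitely many projections do not determine an image [12], and cannot even distinguish a gray-level image from a binary one [13]. The latter fact is akin to the elimination of randomization for finitely many distributions [14]. Our results need neither an exponential family nor a projection structure, and they handle a continuum of conditional distributions.

Our proof of (1) adapts the dimension counting arguments of Bernstein [15], Lipshitz [16] and Zeilberger [17], and a device of Wegschaider [18] for removing latent derivatives. For $\tau=0$, the differential operator that we construct can also be obtained from the theory of holonomic integrals [17], [19]. Dimension counts beyond the holonomic case were used in [20] to prove special function identities. With no instrument, our operators are polynomial Stein operators [21]. The worst-case analysis follows the pattern of convex integration [22]. To our knowledge, these tools have not previously been applied to the order condition.

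The paper is organized as follows. Section II defines closed-form models. Section III proves the order condition and its sharpness. Section IV treats worst-case design when the condition fails. The longer proofs appear in the appendices.

## II. Problem Formulation

The random variables (RVs) $X$, $Y$ and $Z$ take values in $\mathbb R^M$, $\mathbb R^N$ and $\mathbb R^Q$, and $\mathbb E\|X\|^2<\infty$. The distributions $P_{XZ}$ and $P_{YZ}$ are known, and $P_{XY}$ is not. This is model M2 of [1]. We write $\langle g,v\rangle=\mathbb E[g(Y)^Tv(Y)]$ and $\|g\|_Y^2=\langle g,g\rangle$. An estimator is a Borel function $g:\mathbb R^N\to\mathbb R^M$ with $\|g\|_Y<\infty$. We use multi-index notation and denote the smooth compactly supported functions by $C_c^\infty$.

An estimator is *oblique* if

$$\mathbb E[g(Y)|Z]=\mathbb E[X|Z]. \tag{2}$$

By [1, Thm. 7], the MMSE estimator is oblique whenever

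$$X\text{ and }Z\text{ are independent given }Y. \tag{3}$$

Borrowing a term from tomography, we call a square-integrable scalar function $n$ a *ghost* if $\mathbb E[n(Y)|Z]=0$. The instrument is *complete* if every ghost vanishes almost surely. When (2) is solvable, its solution is unique exactly if the instrument is complete.

### A. Closed-Form Models

A density $\rho$ on $\mathbb R^K$ is *piecewise D-finite* if there are a nonzero polynomial $p$ and smooth functions $\rho_1,\dots,\rho_s$ on $\{p\ne0\}$, with $\rho_1=\rho$, such that every $p\,\partial_i\rho_b$ is a linear combination of $\rho_1,\dots,\rho_s$ with polynomial coefficients. Examples are the Gaussian, Laplace, gamma, beta, Student and uniform densities. The class is closed under finite mixtures and independent products.

A set is *semialgebraic* if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. Such maps need not be continuous. They include arithmetic operations, roots, comparisons, maxima, finite quantizers and all their finite compositions.

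**Definition:** *The pair $(Y,Z)$ has a* closed-form model with $\tau$ transcendental steps *if it is distributed as $\Phi(W,U_1,\dots,U_\tau)$, where*

$$U_j=e_j\big(\Phi_j(W,U_1,\dots,U_{j-1})\big),\qquad j=1,\dots,\tau. \tag{4}$$

*Here $W\in\mathbb R^K$ has a piecewise D-finite density, the map $\Phi$ and the scalar functions $\Phi_j$ are semialgebraic, and $e_j\in\{\exp,\log,\sin,\arctan\}$. If $e_j=\log$, then $\Phi_j>0$.*

The dimension $K$ is arbitrary. The pair $(Y,Z)$ need not have a joint density, so $Z$ may have discrete coordinates or share coordinates with $Y$. A ReLU network with Gaussian input has $\tau=0$, and each sigmoid or tanh unit adds one step. Completeness is unaffected by invertible transformations of $Y$ alone or of $Z$ alone, so these may be undone before counting.

### B. Objectives

We wish to find the triples $(N,Q,\tau)$ for which a closed-form model can be complete. For the remaining triples, we wish to determine how well $X$ can be estimated when (3) is known to hold.

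## III. Estimation via Obliqueness: The Order Condition

### A. Ghost Operators

Let $\mathcal D_m$ be the space of differential operators

$$L=\sum_{|\alpha|\le m,\ |\beta|\le m}c_{\alpha\beta}\,y^\alpha\partial^\beta,\qquad c_{\alpha\beta}\in\mathbb R. \tag{5}$$

Its dimension is $\binom{m+N}{N}^2$, which is of order $m^{2N}$. We call $L$ a *ghost operator* if $L\varphi$ is a ghost for every $\varphi\in C_c^\infty(\mathbb R^N)$.

For example, let $Y=(Z,Z^2)+V$ with independent standard Gaussian noise $V$. Integration by parts shows that applying $y_1-\partial_1$ to $\varphi$ multiplies $\mathbb E[\varphi(Y)|Z]$ by $Z$, and that applying $y_2-\partial_2$ multiplies it by $Z^2$. Hence $(y_1-\partial_1)^2-(y_2-\partial_2)$ is a ghost operator. This is the construction of [10], and it relies on an explicit conditional density. The next theorem needs no such formula.

**Theorem 1:** *Suppose that $(Y,Z)$ has a closed-form model with $\tau$ transcendental steps.*

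*(a) The ghost operators in $\mathcal D_m$ form a subspace of codimension $O(m^{N+Q+\tau})$. In particular, a nonzero ghost operator exists if $N>Q+\tau$.*

*(b) If all moments of $Y$ are finite, then the RVs $\mathbb E[Y^\alpha|Z]$, $|\alpha|\le m$, span a space of dimension $O(m^{Q+\tau})$.*

*The implied constants depend on the model.*

*Proof:* See Appendices A and B. ■

The order condition follows in a strong local form.

**Theorem 2:** *Suppose that $(Y,Z)$ has a closed-form model with $\tau$ transcendental steps, that $Y$ has a density, and that $N>Q+\tau$. Then the instrument is not complete, and the ghosts in $C_c^\infty$ span an infinite-dimensional subspace of $L^2(P_Y)$.*

*Moreover, the following holds for every $y_0$ outside the zero set of a nonzero polynomial. Given any function $v$ that is real-analytic near $y_0$ and any neighborhood $B$ of $y_0$, there is a ghost in $C_c^\infty(B)$ that coincides with $v$ near $y_0$.*

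*Proof:* Let $L\neq0$ be a ghost operator, and let $y_0$ be a point at which a fixed nonzero coefficient of its highest-order part does not vanish. Some hyperplane through $y_0$ is then noncharacteristic. By the Cauchy–Kovalevskaya theorem [24, Sec. 9.4], the equation $L\varphi=v$ has an analytic solution near $y_0$. Choose a smooth cutoff $\chi$ with sufficiently small support that equals $1$ near $y_0$. Then $L(\chi\varphi)$ is the required ghost.

Since $Y$ has a density, its support contains infinitely many admissible points $y_0$. Taking $v=1$ and disjoint neighborhoods gives arbitrarily many linearly independent ghosts. ■

Thus, at almost every point, equation (2) places no restriction on the value, the gradient or any higher derivative of $g$. Since the ghosts are bounded and smooth, restricting $g$ to be bounded and smooth does not restore uniqueness. Collecting several small instruments separately does not help either.

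**Corollary 3:** *Suppose that $Y$ has a density and that each of finitely many pairs $(Y,Z_j)$ has a closed-form model with $\tau_j$ steps, where $Z_j\in\mathbb R^{Q_j}$ and $N>Q_j+\tau_j$. Then Theorem 2 holds with functions that are ghosts for all the $Z_j$ simultaneously.*

*Proof:* The codimensions in Theorem 1(a) sum to $O(m^{2N-1})$, so there is a common nonzero ghost operator. ■

### B. Relation to the Linear Order Condition

The linear oblique estimator of [1] solves a system with the cross-covariance matrix $\boldsymbol\Gamma_{YZ}$, whose rank is at most $Q$. One might hope to escape this bound by using many nonlinear features of $Z$. Theorem 1(b) limits what can be gained. There are on the order of $m^N$ monomials of $Y$ of degree at most $m$, but their cross-covariance with *any* collection of square-integrable features of $Z$ has rank $O(m^{Q+\tau})$.

The linear system is over-determined when $Q>N$. This too has a nonlinear counterpart.

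**Corollary 4:** *Suppose that $(Y,Z)$ has a closed-form model with $\tau$ steps, that $Z$ has a density, and that $Q>N+\tau$. Then there is an infinite-dimensional space of bounded RVs $h(Z)$, depending only on $P_{YZ}$, such that (2) is solvable only if $\mathbb E[Xh(Z)]=0$ for all of them.*

*Proof:* Exchanging $Y$ and $Z$ in Theorem 2 gives such a space with $\mathbb E[h(Z)|Y]=0$. If $g$ solves (2), then $\mathbb E[Xh(Z)]=\mathbb E[g(Y)h(Z)]=0$. ■

For $\tau=0$, when both $Y$ and $Z$ have densities, the map $g\mapsto\mathbb E[g(Y)|Z]$ can therefore be one-to-one with dense range only if $N=Q$.

### C. Best-Case Analysis

We now show that the term $\tau$ in (1) cannot be reduced.

**Theorem 5:** *Let $Q\ge1$, $\tau\ge0$ and $N=Q+\tau$. Let $\omega_1,\dots,\omega_\tau$ be real numbers that are linearly independent over the rationals. Let $Z\in\mathbb R^Q$ and $V\in\mathbb R^N$ be independent standard Gaussian vectors, and put $Y=\mu(Z)+V$ with*

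$$\mu(z)=\Big(\frac1{1+z_1^2},\ z_2,\dots,z_Q,\ e^{\omega_1z_1},\dots,e^{\omega_\tau z_1}\Big). \tag{6}$$

*Then the instrument is complete.*

*Proof:* See Appendix C. ■

This model has $\tau$ transcendental steps. It also attains the exponent in Theorem 1(b), since all the RVs $\mathbb E[Y^\alpha|Z]$ are linearly independent.

Discarding coordinates of $Y$ preserves completeness. Together, Theorems 2 and 5 therefore give the following answer for $N,Q\ge1$: *a complete closed-form model with $\tau$ steps, in which $Y$ has a density, exists if and only if $N\le Q+\tau$.*

## IV. Estimation with Too Few Instruments via Worst-Case Design

Non-uniqueness would matter little if all the feasible MMSE estimators were close to each other. We now show that they are not, even when the entire distribution $P_{XZ}$ is used and (3) is known to hold.

Fix a $\sigma$-finite measure $\nu$ on $\mathbb R^M$, such as Lebesgue measure or a counting measure on a countable set. We call a jointly measurable conditional density $f(x|y)$ with respect to $\nu$ *regular* if there is an open set $\mathcal O$, with $P_Y(\mathcal O)=1$, on which $y\mapsto f(x|y)$ is continuous for every $x$. Each such $f$ defines a joint distribution $f(x|y)\nu(dx)P_{YZ}(dy,dz)$ that satisfies (3). Let $\mathcal F$ be the set of regular $f$ for which this distribution has the marginal $P_{XZ}$. The set $\mathcal F$ is convex.

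For $f\in\mathcal F$, let $g_f(y)=\mathbb E_f[X|Y=y]$. The MSE of an estimator $g$, and its regret with respect to the MMSE estimator, are

$$\mathrm{MSE}(f,g)=\mathbb E\|X\|^2-2\langle g_f,g\rangle+\|g\|_Y^2, \tag{7}$$

$$\mathrm{REG}(f,g)=\mathrm{MSE}(f,g)-\mathrm{MSE}(f,g_f)=\|g-g_f\|_Y^2. \tag{8}$$

### A. Worst-Case Analysis

**Theorem 6:** *Suppose that the assumptions of Theorem 2 hold and that $\mathcal F$ is nonempty.*

*(a) There is a Borel function $\xi:\mathbb R^N\to\mathbb R^M$ such that $(\xi(Y),Z)$ has exactly the distribution $P_{XZ}$.*

*(b) Every estimator $g$ satisfies*

$$\sup_{f\in\mathcal F}\mathrm{REG}(f,g)=\sup_{f\in\mathcal F}\mathrm{MSE}(f,g). \tag{9}$$

*Proof:* See Appendix D. ■

However noisy the true relation is, unlimited amounts of unpaired data cannot rule out that $Y$ determines $X$ exactly. Moreover, no part of an estimator's worst-case error can be attributed to unavoidable noise.

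Part (a) has two further consequences. First, taking $X$ uniform and independent of $(Y,Z)$ shows that some uniformly distributed function of $Y$ is independent of $Z$. Second, the roles of $X$ and $Y$ can be exchanged. Suppose that $X$ has a density and that $(X,Z)$ has a closed-form model with $M>Q+\tau$. Then any degradation of $X$ with a regular conditional density and finite output variance, acting independently of $Z$, yields the same $P_{YZ}$ as some deterministic degradation.

### B. Minimax Regret Estimation

When there are many oblique estimators, the obliqueness principle offers no way to choose among them [1, Sec. III-A]. Theorem 6 singles one out.

**Theorem 7:** *Under the assumptions of Theorem 6, let $g^*$ be the element of least norm in the $L^2(P_Y)$-closure of $\{g_f:f\in\mathcal F\}$. Then $g^*$ is oblique, it is the unique minimax regret estimator over $\mathcal F$, and*

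$$\min_g\sup_{f\in\mathcal F}\mathrm{REG}(f,g)=\mathbb E\|X\|^2-\|g^*\|_Y^2=\sup_{f\in\mathcal F}\mathrm{MSE}(f,g_f). \tag{10}$$

*Proof:* The closure is convex, so $g^*$ exists and $\langle g_f,g^*\rangle\ge\|g^*\|_Y^2$ for all $f\in\mathcal F$. Hence (7) gives $\mathrm{MSE}(f,g^*)\le\mathbb E\|X\|^2-\|g^*\|_Y^2$. For an arbitrary $g$, letting $g_f\to g^*$ in (7) gives

$$\sup_{f\in\mathcal F}\mathrm{MSE}(f,g)\ge\mathbb E\|X\|^2-\|g^*\|_Y^2+\|g-g^*\|_Y^2.$$

Combined with (9), these bounds prove optimality, uniqueness and the first equality in (10). The second equality follows from $\mathrm{MSE}(f,g_f)=\mathbb E\|X\|^2-\|g_f\|_Y^2$. Finally, every $g_f$ satisfies (2), and this equation is preserved under $L^2$ limits. ■

In the model of Theorem 5, the minimax regret over a nonempty $\mathcal F$ is zero. With one more measurement dimension and the same $Q$ and $\tau$, it equals the largest feasible MMSE in *every* closed-form model in which $Y$ has a density.

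## V. Conclusions

For closed-form models in which the measurements have a density, completeness requires $N\le Q+\tau$, and this bound is attained. The Newey–Powell conjecture thus holds for semialgebraic models with piecewise D-finite noise, while a single exponential can break it. When the bound is violated, minimax regret and minimax MSE coincide over regular conditional densities satisfying (3).

Condition (1) is necessary, but it does not guarantee that a given model is complete. Our results also concern exactly known distributions. In particular, we make no claim about the number of examples needed to solve (2) in the model of Theorem 5.

## Appendix A: Decomposition of a Closed-Form Model

Write the model as $Y=F(W)$ and $Z=G(W)$. Let $\Omega\subseteq\mathbb R^K$ be open, and let $a=(a_1,\dots,a_r)$ be a list of real-analytic functions on $\Omega$. Denote by $A_m$ the space of functions on $\Omega$ spanned by the monomials in $a$ of degree at most $m$, and let $A=\bigcup_mA_m$. We call $(\Omega,a)$ a *patch of excess $t$* if:

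- (P1) $A$ contains the coordinates $w_i$ and is closed under every $\partial_i$;
- (P2) $\{w\in\Omega:\|a(w)\|\le R\}$ is compact for every $R$;
- (P3) $\dim A_m=O(m^{K+t})$.

**Lemma 8:** *There are finitely many disjoint patches of excess $\tau$ that cover $\mathbb R^K$ up to a Lebesgue-null set, and on each of which $A$ contains $1/p$ and all coordinates of $F$ and $G$.*

*Proof:* We start from $(\mathbb R^K,w)$, which has excess $0$, and use four operations. Note that appending a continuous function to the list always preserves (P2).

*1) Reciprocals.* If $u\in A_c$ has no zeros in $\Omega$, append $1/u$. The new spaces satisfy $u^mA'_m\subseteq A_{(c+1)m}$, so (P3) is preserved. So is (P1), because $\partial_i(1/u)=-\partial_iu/u^2$.

*2) Signs.* Given $u\in A$, let $\Omega_\pm=\{\pm u>0\}$, and let $\Omega_0$ be the union of the connected components of $\Omega$ on which $u\equiv0$. These three open sets cover $\Omega$ up to a null set, since a nonzero analytic function on a connected open set vanishes only on a null set.

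Use the list $(a,1/u)$ on $\Omega_\pm$ and the list $a$ on $\Omega_0$. Property (P2) holds on $\Omega_\pm$ because $\{\|a\|\le R,\ \pm u\ge1/R\}$ is compact. It holds on $\Omega_0$ because this set is closed in $\Omega$. The excess is unchanged.

Given $u\in A^n$ and a finite semialgebraic partition of $\mathbb R^n$, we can repeat this operation until $u$ maps each patch into a single set of the partition.

*3) Semialgebraic functions.* Let $\Psi:\mathbb R^n\to\mathbb R$ be semialgebraic. We claim that $\mathbb R^n$ has a finite semialgebraic partition such that on each piece $\Psi$ is continuous and, for some polynomial $P(u,t)$ whose leading coefficient in $t$ has no zeros on that piece,

$$P(u,\Psi(u))=0,\qquad\partial_tP(u,\Psi(u))\ne0. \tag{11}$$

Indeed, the graph of $\Psi$ is described by the signs of finitely many polynomials $P_j(u,t)$. It contains no vertical segment, so $\Psi(u)$ is a root of some $P_j(u,\cdot)\not\equiv0$. Partition according to the first such $j$, the degree of $P_j(u,\cdot)$ and the multiplicity $l$ of the root. Delete the vanishing leading terms of $P_j$ and differentiate $l-1$ times in $t$ to obtain $P$. Finally, refine the partition so that $\Psi$ is continuous on each piece, which is possible by cell decomposition [25, Ch. 3].

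Now let $u\in A^n$. By operation 2, we may assume that $u$ maps $\Omega$ into one piece. Then $v=\Psi(u)$ is a continuous simple root of $P(u,\cdot)$, and so it is analytic by the implicit function theorem. Append the reciprocal of the leading coefficient, then $v$, and then $1/\partial_tP(u,v)$.

After the first of these additions, $v$ satisfies a monic equation of some degree $d$ with coefficients in some $A_c$. Appending $v$ therefore gives

$$A'_m\subseteq\sum_{i<d}A_{(c+1)m}\,v^i, \tag{12}$$

which preserves (P3). The two reciprocals preserve (P3) as in operation 1. Implicit differentiation of (11) gives (P1) for the final list.

*4) Transcendental steps.* For $u\in A$, append $e^u$, or $(1/u,\log u)$, or $(1/(1+u^2),\arctan u)$, or $(\sin u,\cos u)$, according to the step. Each choice preserves (P1). Appending one arbitrary function multiplies $\dim A_m$ by at most $m+1$. The reciprocals do not raise the excess, and neither does $\cos u$, by (12) and $\cos^2u=1-\sin^2u$. The excess thus grows by at most one.

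To finish, split according to the sign of $p$, and then apply operations 3 and 4 along (4) and to the coordinates of $\Phi$. ■

## Appendix B: Proof of Theorem 1

On each patch of Lemma 8, let $q=1/(1+\|a\|^2)$ and append $q$ to the list. We use the following facts:

- $0<q\le1$, and the sets $\{q\ge1/R\}$ are compact.
- $\partial_iq/q=-q\,\partial_i\|a\|^2$ belongs to $A$.
- Every element of $A$ is bounded in absolute value by a constant times a negative power of $q$.
- Every $\partial_i\rho_b$ is a combination of $\rho_1,\dots,\rho_s$ with coefficients in $A$.

An integrable RV has zero conditional mean given $Z$ exactly if it is orthogonal to $h(Z)$ for all $h\in C_c^\infty(\mathbb R^Q)$. Let $L_1,\dots,L_D$ be a basis of a complement of the ghost operators in $\mathcal D_m$. We must bound $D$.

*Step 1: Counting.* For a parameter $\lambda$ and unknowns $c_{\ell\gamma}$, common to all patches, consider the equation

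$$\sum_{\ell=1}^D\sum_{|\gamma|\le m}c_{\ell\gamma}\,(-\partial_w)^\gamma\Big[(L_\ell\varphi)(F)\,h(G)\,\rho\,q^\lambda\Big]=0. \tag{13}$$

We want it to hold on every patch, for all $\varphi\in C_c^\infty(\mathbb R^N)$ and $h\in C_c^\infty(\mathbb R^Q)$.

Choose an integer $c\ge1$ such that, on every patch, $A_c$ contains the coordinates of $F$, the first derivatives of $F$, of $G$ and of the listed functions, the functions $\partial_iq/q$, and the coefficients expressing $\partial_i\rho_b$. Consider terms of the form

$$u\cdot(\partial^\beta\varphi)(F)\cdot(\partial^\eta h)(G)\cdot\rho_b\,q^\lambda,\qquad u\in A_n. \tag{14}$$

A derivative $\partial_{w_i}$ turns such a term into a combination of terms of the same form, with coefficients that are polynomials in $\lambda$. It increases $n$ by at most $c$, and $|\beta|$ and $|\eta|$ by at most one.

Each bracket in (13) is a combination of terms with $n=cm$, $|\beta|\le m$ and $\eta=0$. Its derivatives of order at most $m$ are therefore combinations of terms with $|\beta|\le2m$, $|\eta|\le m$ and $u$ in a fixed basis of $A_{2cm}$. The coefficients are polynomials in $\lambda$ that do not depend on $\varphi$ or $h$. By (P3), the number of such terms over all patches is

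$$J_m=O\big(m^{K+\tau}\cdot m^N\cdot m^Q\big). \tag{15}$$

Equation (13) thus follows from $J_m$ homogeneous linear equations in the $c_{\ell\gamma}$, over the field of rational functions of $\lambda$. There are $D\binom{m+K}{K}$ unknowns. We will show that

$$D\binom{m+K}{K}\le J_m. \tag{16}$$

The factor $m^K$ then cancels, giving $D=O(m^{N+Q+\tau})$.

Suppose that (16) fails. Then the system has a nonzero solution. After clearing denominators and dividing by a power of $\lambda$, we obtain polynomials $c_{\ell\gamma}(\lambda)$, not all vanishing at $0$, for which (13) holds for every real $\lambda$.

*Step 2: Removing the boundaries.* Fix $\varphi$, $h$, a patch and $\psi\in C_c^\infty(\mathbb R^K)$. Let $\theta$ be smooth, with $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$. The function $\psi\,\theta(Rq)$ has compact support in $\Omega$. We may therefore multiply (13) by it and integrate by parts with no boundary terms.

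The functions $t^j\theta^{(j)}(t)$ are bounded, and all derivatives of $q$ belong to $A$. Hence there are $C$ and $\kappa>0$, independent of $R$, such that

$$|\partial^\gamma(\psi\,\theta(Rq))|\le Cq^{-\kappa},\qquad|\gamma|\le m.$$

Near any fixed point of $\Omega$, we have $\theta(Rq)=1$ for large $R$. For $\lambda\ge\kappa$, dominated convergence as $R\to\infty$ gives

$$\sum_{\ell,\gamma}c_{\ell\gamma}(\lambda)\int_\Omega(L_\ell\varphi)(F)\,h(G)\,(\partial^\gamma\psi)\,q^\lambda\rho\,dw=0. \tag{17}$$

Since $0<q\le1$, the left side is holomorphic for $\operatorname{Re}\lambda>0$ and continuous for $\operatorname{Re}\lambda\ge0$. It must therefore vanish at $\lambda=0$ as well. Put $S_\gamma=\sum_\ell c_{\ell\gamma}(0)L_\ell$ and sum over the patches to obtain

$$\sum_{|\gamma|\le m}\mathbb E\big[(S_\gamma\varphi)(Y)\,h(Z)\,\partial^\gamma\psi(W)\big]=0. \tag{18}$$

*Step 3: Removing the latent derivatives.* Since the $L_\ell$ are linearly independent, some $S_\gamma$ is nonzero. Let $\gamma_0$ be such an index with $|\gamma_0|$ minimal. Choose $\psi_0\in C_c^\infty(\mathbb R^K)$ equal to $w^{\gamma_0}/\gamma_0!$ near the origin, and take $\psi(w)=R^{|\gamma_0|}\psi_0(w/R)$ in (18). For $|\gamma|\ge|\gamma_0|$, the derivative

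$$\partial^\gamma\psi(w)=R^{|\gamma_0|-|\gamma|}(\partial^\gamma\psi_0)(w/R)$$

is bounded uniformly in $R\ge1$. As $R\to\infty$, it tends pointwise to $1$ if $\gamma=\gamma_0$, and to $0$ otherwise. Dominated convergence yields

$$\mathbb E[(S_{\gamma_0}\varphi)(Y)\,h(Z)]=0\quad\text{for all }\varphi,h.$$

Thus $S_{\gamma_0}$ is a nonzero ghost operator in the span of $L_1,\dots,L_D$, which is a contradiction. This proves (16). When $N>Q+\tau$, the codimension $D$ is smaller than $\dim\mathcal D_m$ for large $m$, which completes part (a).

For part (b), work in the space of polynomials of degree at most $m$. Let $L_1,\dots,L_D$ be a basis of a complement of the polynomial ghosts, so that $D$ is the dimension to be bounded. Repeat the argument with $\varphi\equiv1$. The index $\beta$ disappears from (14), and with it the factor $m^N$ in (15). The moment assumption supplies the integrability needed in Steps 2 and 3. Hence $D=O(m^{Q+\tau})$. ■

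## Appendix C: Proof of Theorem 5

Let $n$ be a ghost. Since $\mathbb E[n(Y)^2]<\infty$, we have $\int n(y)^2e^{-\|y-s_0\|^2/2}dy<\infty$ for some $s_0\in\mathbb R^N$. By the Cauchy–Schwarz inequality, $|n(y)|e^{-\|y\|^2/2+C\|y\|}$ is then integrable for every $C$. Therefore

$$\Lambda(s)=\int n(y)\,e^{-\|y\|^2/2+s^Ty}\,dy$$

is an entire function on $\mathbb C^N$. The conditional mean $\mathbb E[n(Y)|Z=z]$ is a positive multiple of $\Lambda(\mu(z))$. By continuity, $\Lambda(\mu(z))=0$ for all real $z$.

Suppose that $\Lambda\not\equiv0$. Write $\Lambda(s)=s_1^jH(s)$, where $H$ is entire and $H(0,\cdot)\not\equiv0$. Fix a real $z'=(z_2,\dots,z_Q)$. The function $z_1\mapsto\Lambda(\mu(z_1,z'))$ is holomorphic on the connected set $\mathbb C\setminus\{\pm i\}$ and vanishes on the real line, so it vanishes identically. Setting $z_1=it$ gives

$$H\Big(\frac1{1-t^2},\ z',\ e^{i\omega_1t},\dots,e^{i\omega_\tau t}\Big)=0,\qquad t>1.$$

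By Kronecker's theorem, every $\zeta\in\mathbb C^\tau$ with $|\zeta_1|=\dots=|\zeta_\tau|=1$ is a limit of $(e^{i\omega_1t},\dots,e^{i\omega_\tau t})$ along a sequence $t\to\infty$. Hence $H(0,z',\zeta)=0$ for all such $\zeta$ and all real $z'$. Applying the identity theorem one variable at a time gives $H(0,\cdot)\equiv0$, which is a contradiction.

Thus $\Lambda\equiv0$. Restricting to imaginary $s$ shows that the Fourier transform of $n(y)e^{-\|y\|^2/2}$ vanishes, so $n=0$ almost everywhere. ■

## Appendix D: Proof of Theorem 6

Fix a nonzero ghost operator $L$, of order $d$. For $f\in\mathcal F$, let $\Delta(f)=\mathbb E_f\|X-g_f(Y)\|$. The next lemma converts part of the residual noise into variation of the conditional mean, without changing $P_{XZ}$.

**Lemma 9:** *There is a constant $c>0$, depending only on $N$, $M$ and $d$, with the following property. For any $f\in\mathcal F$, any $\varepsilon>0$ and any finitely many estimators $v_1,\dots,v_J$, there is $f'\in\mathcal F$ such that*

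$$\|g_{f'}-g_f\|_Y^2\ge c\,\Delta(f)^2,\qquad|\langle g_{f'}-g_f,v_j\rangle|\le\varepsilon\quad(j\le J). \tag{19}$$

*Proof:* We may assume that $\Delta(f)>0$. Let $\delta(y)=\int\|x-g_f(y)\|f(x|y)\,d\nu(x)$, so that $\Delta(f)^2\le\mathbb E[\delta(Y)^2]<\infty$. Let $f_Y$ be the density of $Y$. Call a point $y_0\in\mathcal O$ *good* if:

- $f(\cdot|y_0)$ has a finite second moment, and $\delta(y_0)>0$;
- the highest-order part $P_{y_0}(\partial)$ of $L$ at $y_0$ is nonzero;
- $y_0$ is a Lebesgue point of $f_Y$, with $f_Y(y_0)>0$;
- $y_0$ is a Lebesgue point of $\delta^2,v_1,\dots,v_J$ with respect to $P_Y$.

By the Lebesgue–Besicovitch differentiation theorem, $P_Y$-almost every point of $\{\delta>0\}$ is good. Fix a good $y_0$.

*A perturbation in $x$.* Let $f_r(x)$ be the infimum of $f(x|y)$ over $\|y-y_0\|\le r$. For small $r$ this is measurable by continuity, and $f_r(x)\uparrow f(x|y_0)$ as $r\downarrow0$. Put $b=g_f(y_0)$, and choose a coordinate $i$ with $\int|x_i-b_i|f(x|y_0)\,d\nu\ge\delta(y_0)/M$. Define

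$$s(x)=\operatorname{sign}(x_i-b_i),\qquad\bar s_r=\frac{\int sf_r\,d\nu}{\int f_r\,d\nu},\qquad\sigma_r=\tfrac12(s-\bar s_r)f_r.$$

Then $|\sigma_r|\le f_r$ and $\int\sigma_r\,d\nu=0$. By dominated convergence,

$$\int x_i\sigma_r\,d\nu=\int(x_i-b_i)\sigma_r\,d\nu\ \longrightarrow\ \tfrac12\int|x_i-b_i|f(x|y_0)\,d\nu.$$

Fixing a small $r$, we obtain a function $\sigma$ and a vector $e=\int x\,\sigma\,d\nu$ such that

$$\int\sigma\,d\nu=0,\qquad\|e\|\ge\frac{\delta(y_0)}{3M},\qquad|\sigma(x)|\le f(x|y) \tag{20}$$

for all $x$ and all $y$ in a fixed neighborhood of $y_0$.

*A perturbation in $y$.* Fix a nonzero $\chi\in C_c^\infty$ supported in the unit ball. For every nonzero polynomial $P$, the Fourier transform shows that $P(\partial)\chi\not\equiv0$. Hence $\|P(\partial)\chi\|_2$ and $\|P(\partial)\chi\|_\infty$ are equivalent norms on the finite-dimensional space of homogeneous polynomials of degree $d$. It follows that the average of $(P(\partial)\chi)^2/\|P(\partial)\chi\|_\infty^2$ over the unit ball is at least some $2c_0>0$, uniformly in $P$.

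Let $B$ be the closed ball of radius $r$ about $y_0$. As $r\to0$, we have, uniformly in $y$,

$$r^dL\big[\chi((y-y_0)/r)\big]=\big(P_{y_0}(\partial)\chi\big)((y-y_0)/r)+O(r).$$

Dividing the left side by its supremum norm gives a smooth ghost $n_B$, supported in $B$, with $|n_B|\le1$. Since $y_0$ is a Lebesgue point of $f_Y$ and $f_Y(y_0)>0$, we have $\mathbb E[n_B(Y)^2]\ge c_0P_Y(B)$ for small $r$.

Being a ghost, $n_B$ has zero mean, and so $\langle n_Be,v_j\rangle=\langle n_Be,v_j-v_j(y_0)\rangle$. The remaining Lebesgue point properties and (20) now give, for all small $r$,

$$\|n_Be\|_Y^2\ge\frac{c_0}{18M^2}\int_B\delta^2\,dP_Y,\qquad|\langle n_Be,v_j\rangle|\le\varepsilon P_Y(B). \tag{21}$$

*Combining the perturbations.* Every good point is the center of arbitrarily small balls on which (20) and (21) hold. By Vitali's covering theorem and the absolute continuity of $P_Y$, finitely many disjoint such balls carry at least half of $\int\delta^2dP_Y$. Denote the corresponding objects by $n_B$, $\sigma_B$ and $e_B$, and set

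$$f'(x|y)=f(x|y)+\sum_Bn_B(y)\,\sigma_B(x).$$

By (20) and disjointness, $f'$ is a regular conditional density. For bounded Borel functions $u$ and $h$, passing from $f$ to $f'$ changes $\mathbb E[u(X)h(Z)]$ by

$$\sum_B\Big(\int u\,\sigma_B\,d\nu\Big)\,\mathbb E[n_B(Y)h(Z)]=0.$$

Thus $f'\in\mathcal F$. Finally, $g_{f'}-g_f=\sum_Bn_Be_B$, and summing (21) over the balls proves (19) with $c=c_0/(36M^2)$. ■

We now prove the theorem. Fix $f_0\in\mathcal F$, an estimator $g$ and $\varepsilon>0$. Define a sequence $f_j\in\mathcal F$, with conditional means $g_j$, as follows. Given $f_0,\dots,f_j$, obtain $f_{j+1}$ by applying Lemma 9 to $f_j$, with tolerance $\varepsilon_j=2^{-j}\varepsilon$ and test functions $g,g_0,\dots,g_j$. Then

$$\|g_{j+1}\|_Y^2\ge\|g_j\|_Y^2+c\,\Delta(f_j)^2-2\varepsilon_j.$$

The squared norms are bounded by $\mathbb E\|X\|^2$, and the $\varepsilon_j$ are summable. Hence $\|g_j\|_Y^2$ converges and $\Delta(f_j)\to0$.

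For $l>j$, the construction gives $|\langle g_l-g_j,g_j\rangle|\le2\varepsilon_j$, so that

$$\|g_l-g_j\|_Y^2\le\|g_l\|_Y^2-\|g_j\|_Y^2+4\varepsilon_j.$$

The sequence $g_j$ is therefore Cauchy in $L^2(P_Y)$. Let $\xi$ be its limit.

For every bounded $1$-Lipschitz function $u$,

$$\big|\mathbb E_{f_j}[u(X,Z)]-\mathbb E[u(\xi(Y),Z)]\big|\le\Delta(f_j)+\|g_j-\xi\|_Y\longrightarrow0.$$

The first expectation equals $\int u\,dP_{XZ}$ for every $j$. This proves part (a), and shows that $\|\xi\|_Y^2=\mathbb E\|X\|^2$.

By construction, $|\langle\xi-g_0,g\rangle|\le2\varepsilon$. Using (7) and (8), we obtain

$$\lim_{j\to\infty}\mathrm{REG}(f_j,g)=\mathbb E\|X\|^2-2\langle\xi,g\rangle+\|g\|_Y^2\ge\mathrm{MSE}(f_0,g)-4\varepsilon.$$

Since $f_0$ and $\varepsilon$ are arbitrary, the left side of (9) is at least the right side. The reverse inequality holds because the regret never exceeds the MSE. This proves part (b). ■

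## References

[1] T. Michaeli and Y. C. Eldar, "Hidden relationships: Bayesian estimation with partial knowledge," *IEEE Trans. Signal Process.*, vol. 59, no. 5, 2011.

[2] T. Michaeli, Y. C. Eldar, and G. Sapiro, "Semi-supervised single- and multi-domain regression with multi-domain training," arXiv:1203.4422, 2012.

[3] I. Yamane, J. Honda, F. Yger, and M. Sugiyama, "Mediated uncoupled learning: Learning functions without direct input-output correspondences," in *Proc. ICML*, 2021.

[4] W. K. Newey and J. L. Powell, "Instrumental variable estimation of nonparametric models," *Econometrica*, vol. 71, no. 5, pp. 1565–1578, 2003.

[5] X. D'Haultfœuille, "On the completeness condition in nonparametric instrumental problems," *Econometric Theory*, vol. 27, 2011.

[6] D. W. K. Andrews, "Examples of $L^2$-complete and boundedly-complete distributions," Cowles Foundation Discussion Paper 1801, 2011.

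[7] X. Chen, V. Chernozhukov, S. Lee, and W. K. Newey, "Local identification of nonparametric and semiparametric models," *Econometrica*, vol. 82, 2014.

[8] I. Loh, "Nonparametric identification and estimation with independent, discrete instruments," arXiv:1906.05231, 2019.

[9] I. A. Canay, A. Santos, and A. M. Shaikh, "On the testability of identification in some nonparametric models with endogeneity," *Econometrica*, vol. 81, 2013.

[10] R. A. Wijsman, "Incomplete sufficient statistics and similar tests," *Ann. Math. Statist.*, vol. 29, 1958.

[11] Yu. V. Linnik, *Statistical Problems with Nuisance Parameters*. American Mathematical Society, 1968.

[12] K. T. Smith, D. C. Solmon, and S. L. Wagner, "Practical and mathematical aspects of the problem of reconstructing objects from radiographs," *Bull. Amer. Math. Soc.*, vol. 83, 1977.

[13] S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp, "Existence of probability measures with given marginals," *Ann. Probab.*, vol. 19, 1991.

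[14] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Ann. Math. Statist.*, vol. 22, 1951.

[15] I. N. Bernstein, "The analytic continuation of generalized functions with respect to a parameter," *Funct. Anal. Appl.*, vol. 6, 1972.

[16] L. Lipshitz, "The diagonal of a D-finite power series is D-finite," *J. Algebra*, vol. 113, 1988.

[17] D. Zeilberger, "A holonomic systems approach to special functions identities," *J. Comput. Appl. Math.*, vol. 32, 1990.

[18] K. Wegschaider, "Computer generated proofs of binomial multi-sum identities," Diploma thesis, RISC, Johannes Kepler University, Linz, 1997.

[19] T. Oaku, "Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities," *J. Symbolic Comput.*, vol. 50, 2013.

[20] F. Chyzak, M. Kauers, and B. Salvy, "A non-holonomic systems approach to special function identities," in *Proc. ISSAC*, 2009.

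[21] E. Azmoodeh, D. Gasbarra, and R. E. Gaunt, "On algebraic Stein operators for Gaussian polynomials," *Bernoulli*, vol. 29, 2023.

[22] C. De Lellis and L. Székelyhidi, Jr., "The Euler equations as a differential inclusion," *Ann. of Math.*, vol. 170, 2009.

[23] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992 (Ch. 1 contains the covering and differentiation theorems used in Appendix D).

[24] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[25] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
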